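# THE LIMITS OF TRUNCATED CONFORMAL PREDICTION: EXACT SIZE EXPONENTS FOR A GAUSSIAN SOFTMAX LAYER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Truncated conformal prediction sets small softmax probabilities to zero before calibration. We determine how much this can achieve when the errors come from the softmax layer itself. We consider $K\to\infty$ labels with independent Gaussian embeddings of dimension $d=2\kappa\log K$, and features that nearly minimize cross-entropy. Every input has $s=K^{o(1)}$ possible labels, with common probabilities $p_1,\dots,p_s$ of order at least $1/s$, and $\kappa$ is of order $s$. Above the known threshold $\kappa=s$, the classifier is consistent. When $\kappa$ is a constant factor below $s$, we prove three results. (i) In aggregate over any prescribed set of possible labels, the layer replaces $p_i$ by $(p_i-\tau)_+$ for an explicit $\tau$. (ii) Every valid predictor that follows the classifier's ranking obeys a size lower bound with an explicit exponent in $K$. Truncation attains this exponent, up to an arbitrarily small shift in the coverage level. (iii) For fixed and distinct $p_i$, a post-hoc decoder that departs from the ranking recovers the oracle set. In this model, truncation therefore has the best exponent among ranking-based methods, yet it can be polynomially worse than another post-hoc method.

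## 1 INTRODUCTION

Conformal prediction (CP) turns a classifier into a set predictor with finite-sample coverage (Vovk et al., 2005). Its usefulness depends on the size of the sets. With many classes, a softmax layer spreads probability over labels that cannot occur, and these labels may enter the sets in large numbers.

*Truncated Conformal Prediction* (Anonymous; henceforth TCP) addresses this through a sparsity prior. It deletes estimated probabilities below a level $\lambda$ and renormalizes the rest. Its Theorem 7 recovers the oracle set under two assumptions: the classifier is consistent, and some threshold separates *signal* (possible labels) from *noise* (impossible labels). TCP also reports that the best level rises with model quality.

TCP attributes the noise to the softmax layer, but takes the separation as given. A layer with fewer dimensions than labels cannot choose its logits freely, so the mechanism that creates noise may also rank it above the signal. This leads to our question:

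*When the softmax layer is the source of the noise, how small can truncated prediction sets be, and can any other method do better?*

We answer it for a Gaussian output layer of dimension $d=2\kappa\log K$ with nearly optimal features. We assume that the $s=K^{o(1)}$ nonzero probabilities are the same for all inputs and are of order at least $1/s$, and that $\kappa$ is of order $s$.

**Firstly**, we find the output of the classifier below the threshold $\kappa=s$ (Theorem 3). The layer subtracts a common amount $\tau$ from the true probabilities, stopping at zero, and gives the removed mass to noise labels. The theorem also gives the exponents of the estimated probability and of the rank of the true label.

**Secondly**, we prove a size lower bound for every valid method that follows the ranking, and show that truncation attains it (Theorem 4). For probabilities $(0.8,0.2)$, coverage $90\%$ and $d\approx2\log K$, the optimal size is $K^{16/17+o(1)}$, while the oracle uses at most two labels. Retraining the features can lower this to $K^{1/2+o(1)}$ and no further (Theorem 6).

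**Finally**, we show that the separation assumption fails below the threshold, but that oracle recovery does not need it (Theorem 7). For fixed and distinct probabilities, sparse decoding of the same softmax output recovers the oracle set at every fixed $\kappa>0$.

Appendix A summarizes which parts are new, and Appendix B contains the proofs.

## 2 RELATED WORK

Much work on CP for classification concerns the score function. Examples are LAC (Sadinle et al., 2019), APS (Romano et al., 2020) and RAPS (Angelopoulos et al., 2021). Temperature scaling (Dabah & Tirer, 2024) and TCP instead transform the probabilities. All of these preserve the order of the labels. Conformal training (Stutz et al., 2022) changes the classifier itself. Theorem 4 bounds the order-preserving methods, and Theorem 6 bounds them after any retraining that keeps the Gaussian output layer.

The limited expressivity of a low-dimensional output layer is known as the softmax bottleneck (Yang et al., 2018). Ganea et al. (2019) relate its minimal cross-entropy to a maximum-entropy problem. The closest work to ours is Finlayson et al. (2024). They observe that no threshold can repair a wrong ranking, and they use the moment equations of a cross-entropy minimizer to certify that a token is possible. We use the same equations, and we quantify how wrong the ranking is.

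On the positive side, Basri & Jacobs (2026) show that narrow layers can represent the leading probabilities. Zucchet et al. (2026) show that random layers of dimension of order $s\log(K/s)$ robustly represent uniform distributions on $s$ labels. The threshold $d\approx2s\log K$ comes from the face counts of random polytopes (Donoho & Tanner, 2009). These works concern when representation succeeds. We describe what cross-entropy minimization returns when it fails, which to our knowledge has not been determined before.

Several tools are borrowed. The sum over noise labels is the partition function of the random energy model (Derrida, 1981). Shrinkage of sparse signals by maximum entropy was studied, in a different model, by Donoho et al. (1992). Sparse decoding from random label embeddings is due to Hsu et al. (2009), and our decoder combines it with the moment equations.

## 3 SPARSITY PRIOR, SOFTMAX LAYER AND TRUNCATED CP

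This section specifies the task, the classifier and the methods to be compared.

**Notations.** The labels are $[K]=\{1,\dots,K\}$, and $\pi_y(x)=\mathbb P(Y=y\mid X=x)$. We write $t_+=\max(t,0)$, $\mu(A)=\sum_{i\in A}\mu_i$, and $\|\cdot\|$ for the Euclidean or operator norm. The standard normal upper tail is $\bar\Phi$, and the softmax map is $\sigma$.

**Definition 1** (Sparse Profile). *A task has profile $p=(p_1\ge\dots\ge p_s>0)$, with $\sum_ip_i=1$, if every $x$ has distinct labels $y_1(x),\dots,y_s(x)$ with $\pi_{y_i(x)}(x)=p_i$.*

All tasks below have such a profile. The supports are arbitrary, so they may follow the group structure considered in TCP. We define $I\in[s]$ by $Y=y_I(X)$.

The classifier is $\hat\pi(x)=\sigma(Wh(x))$, where $W\in\mathbb R^{K\times d}$ has rows $w_y$. The feature map $h$ may depend on $W$, and it is fixed before the calibration data are drawn. The cross-entropy at $x$ and the rank of a label are

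$$\ell_x(h)=-\sum_y\pi_y(x)\log\sigma_y(Wh),\qquad R(x,y)=\#\{y':\hat\pi_{y'}(x)\ge\hat\pi_y(x)\}.$$

**Truncated Conformal Prediction.** The operator $T_\lambda$ keeps the labels with $\hat\pi_y(x)>\lambda$, always keeps the top label or labels, and renormalizes. We use the randomized APS score

$$V(y,U;\mu)=\sum_{y':\,\mu_{y'}>\mu_y}\mu_{y'}+U\mu_y,$$

where each data point has its own independent $U\sim\mathrm{Unif}(0,1)$. Truncated CP takes $\mu=T_\lambda(\hat\pi(x))$. It computes the $\lceil(1-\alpha)(n+1)\rceil$-th smallest score $\hat q$ among $n$ i.i.d. calibration points and returns $\{y:V\le\hat q\}$. Deleted labels have score $1$, and kept labels have score below $1$.

**Definition 2** (Order-Based Predictor). *A predictor is order-based if $\mathcal C(x)=\{y:\hat\pi_y(x)\ge t\}$, where $t$ may depend on $x$, the classifier, the calibration data and independent randomness. It is valid if $\mathbb P(Y\in\mathcal C(X))\ge1-\alpha$.*

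With tied labels treated alike, LAC, APS and RAPS are order-based. They remain so after truncation or temperature scaling, however these are tuned.

## 4 LIMITS OF TRUNCATION AND THEORETICAL GUARANTEES

Section 4.1 describes the classifier, and Section 4.2 derives the optimal size. Section 4.3 considers retraining and decoding, and Section 4.4 gives two examples.

Throughout, $K\to\infty$ and $n\to\infty$, while $\alpha\in(0,1)$ and $c\in(0,1/2)$ are fixed. The task and $d$ may depend on $K$. Put $\kappa=d/(2\log K)$. Probabilities are over the classifier, the calibration data and a fresh pair $(X,Y)$. We use three conditions.

- **(C1)** The entries of $W$ are i.i.d. $N(0,1)$ and independent of the data.
- **(C2)** $p_s\ge c/s$, $\ \log s=o(\log K)$, and $cs\le\kappa\le s/c$.
- **(C3)** $\ell_x(h(x))\le\inf_h\ell_x(h)+\varepsilon$ for every $x$, where $\varepsilon=\varepsilon_K\to0$.

**Explanations of Conditions.** Under (C1), the available logits form a uniformly random $d$-dimensional subspace. Some restriction on $W$ is necessary, because embeddings on the moment curve in $\mathbb R^{2s}$ allow any $s$ labels to be ranked first (Gale, 1963). Our results do not cover a learned $W$. For small $c$, (C2) includes every fixed profile with every fixed $\kappa>0$, and it also lets $s$ grow. Condition (C3) removes estimation and optimization error, which isolates the effect of the layer.

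### 4.1 IMPACT OF THE SOFTMAX LAYER ON SPARSITY

For $0<\kappa<s$, let $\tau>p_s$ be the solution of

$$\kappa\sum_{i=1}^sr_i(2\tau-r_i)=\Big(\sum_{i=1}^sr_i\Big)^2,\qquad r_i=\min(p_i,\tau).\tag{1}$$

It exists and is unique by Lemma 10. Define

$$\eta=\sum_ir_i,\qquad \beta=\frac{\sqrt\kappa\,\|r\|}{\eta},\qquad a_i=(1+\beta^2)\Big(1-\frac{r_i}{\tau}\Big),\qquad e_i=\Big(1-\frac{\kappa r_i^2}{\|r\|^2}\Big)_+ .\tag{2}$$

Both $a_i$ and $e_i$ are nondecreasing in $i$.

**Theorem 3** (Output of the Softmax Layer). *Assume (C1)–(C3). All limits below are in probability.*

*(a) If $\kappa\ge(1+c)s$, then $\|\hat\pi(X)-\pi(X)\|_1\to0$.*

*(b) If $\kappa\le(1-c)s$, then for every nonrandom $A=A_K\subseteq[s]$,*

$$\sum_{i\in A}\Big(\hat\pi_{y_i(X)}(X)-(p_i-\tau)_+\Big)\to0 .\tag{3}$$

*Moreover,*

$$\log_K\hat\pi_Y(X)+a_I\to0,\qquad \log_KR(X,Y)-e_I\to0,\qquad \frac{\ell_X(h(X))}{\log K}-\eta(1-\beta^2)\to0 .\tag{4}$$

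Part (a) is the known regime, included for comparison. For a fixed profile, (3) says that each true probability is soft-thresholded at $\tau$. The distortion is additive, whereas the renormalization in $T_\lambda$ is multiplicative.

Taking $A=[s]$ shows that the noise labels receive mass $\eta+o(1)$, and $\eta\ge sp_s$. The noise mass therefore does not fade as $\kappa$ approaches $s$ from below. It stays at least $sp_s$ and then drops to zero.

### 4.2 IMPACT OF TRUNCATION LEVEL ON SIZE

Fix $0<\xi<\min(\alpha,1-\alpha)$ and let

$$j_\pm=\min\{j:p_1+\dots+p_j\ge1-\alpha\pm\xi\}.$$

These are the numbers of labels that an oracle needs at coverage $1-\alpha\pm\xi$.

**Theorem 4** (Optimal Size Exponent). *Assume (C1)–(C3) and $\kappa\le(1-c)s$.*

*(a) Every valid order-based predictor satisfies $\ \mathbb P\big(|\mathcal C(X)|\ge K^{e_{j_-}-\xi}\big)\ge\xi-o(1)$.*

*(b) Truncated CP with $\lambda=K^{-a_{j_+}-c\xi/2}$ satisfies $\ \mathbb P\big(|\mathcal C(X)|\le K^{e_{j_+}+\xi}\big)\to1$.*

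*(c) If $e_{j_-}\ge\xi$, then truncated CP with any $\lambda\ge K^{-a_{j_-}+\xi}$ returns all $K$ labels with probability tending to one.*

Part (a) also bounds the expected size from below. Part (b) concerns the size with high probability. In the next corollary $j_-=j_+$ for all small $\xi$, so the two exponents meet.

**Corollary 5** (Optimal Truncation Level). *Assume (C1) and (C3). Let $p$ be fixed, let $\kappa$ converge to a point of $(0,s)$, and suppose that $\sum_{i<j}p_i<1-\alpha<\sum_{i\le j}p_i$. In the sense of Theorem 4, the optimal size exponent among valid order-based predictors is $e_j$, and truncated CP attains it. If $e_j>0$, levels with exponent just below $-a_j$ approach this optimum, and levels with exponent above $-a_j$ return the full label set.*

Thus no order-preserving score, operator or tuning rule improves on truncation by a polynomial factor.

### 4.3 RETRAINING AND ORACLE RECOVERY

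A polynomial improvement must change the features or depart from the ranking. The first option has its own limit.

**Theorem 6** (Limit of Retraining). *Assume (C1), and let the feature map be arbitrary. For all $K,d,s$ and $t>0$, every valid order-based predictor satisfies*

$$|\mathcal C(X)|\ \ge\ \frac K2\,\bar\Phi\Big(\frac{\sqrt d+\sqrt s+t}{\sqrt{j_-}}\Big)-2(d+3)\log(2K+1)$$

*with probability at least $\xi-2/K-e^{-t^2/2}$.*

*If (C2) also holds, then $\mathbb P(|\mathcal C(X)|\ge K^{1-\kappa/j_--\xi})\ge\xi-o(1)$. Conversely, under (C2), some feature map and valid order-based predictor satisfy $\mathbb P(|\mathcal C(X)|\le K^{(1-\kappa/j_+)_++\xi})\to1$.*

The second option uses $W$ and $s$ but needs no retraining. Replace $T_\lambda$ by the decoder

$$\tilde\pi(x)\in\arg\min\big\{\|W^\top(\mu-\hat\pi(x))\|:\ \mu\text{ is a probability vector with at most }s\text{ nonzero entries}\big\}.$$

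It can be computed by solving $\binom Ks$ small convex programs, a polynomial number for fixed $s$.

**Theorem 7** (Oracle Recovery without Separation). *Assume (C1) and (C2).*

*(a) If $\kappa\le(1-c)s$, then for any feature map, with probability tending to one, no threshold on $\hat\pi(X)$ separates signal from noise.*

*(b) Under (C3), with probability tending to one, $\sup_x\|\tilde\pi(x)-\pi(x)\|\le C\sqrt\varepsilon$, where $C$ depends only on $c$.*

*(c) If in addition $p$ is fixed and has distinct entries, then APS applied to $\tilde\pi$ returns the oracle set $\{y:V(y,U;\pi(X))\le1-\alpha\}$ with probability tending to one.*

The decoder does not use the calibration data, so the usual finite-sample coverage holds whether or not the conditions do.

### 4.4 COMPARISON OF EXAMPLES

**Example 8** (Flat Profile). Let $p_i=1/s$ and $\kappa\le(1-c)s$. Then $r=p$, $\eta=1$ and $a_i=e_i=1-\kappa/s$. The optimal size is $K^{1-\kappa/s+o(1)}$, and the largest usable truncation level is $K^{-(1-\kappa/s)+o(1)}$. This level rises with the dimension, in line with TCP's observation on model quality. However, even at $\kappa=0.99s$, asymptotically all the estimated mass lies on impossible labels.

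**Example 9** (Skewed Profile). Let $p=(0.8,0.2)$ and $\alpha=0.1$, so that $j=2$. The theorems give the following limits, with factors $K^{o(1)}$ omitted from powers of $K$.

| | $\kappa=1/2$ | $\kappa=1$ | $\kappa=9/7$ |
|---|---|---|---|
| $\tau$ | $1.34$ | $0.84$ | $0.4$ |
| Estimated signal probabilities | $(0,0)$ | $(0,0)$ | $(0.4,0)$ |
| Cross-entropy divided by $\log K$ | $0.66$ | $0.32$ | $6/35$ |
| Largest usable truncation level | $K^{-1.14}$ | $K^{-1.28}$ | $K^{-6/7}$ |
| Size with optimal truncation | $K^{33/34}$ | $K^{16/17}$ | $K^{26/35}$ |
| Size with optimal retraining | $K^{3/4}$ | $K^{1/2}$ | $K^{5/14}$ |
| Size with decoding | $\le2$ | $\le2$ | $\le2$ |

The three approaches are polynomially separated in every column. From $\kappa=1/2$ to $\kappa=1$, the cross-entropy is roughly halved while the usable truncation level falls polynomially. The positive relation that TCP observes between this level and model quality is therefore not universal.

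## 5 CONCLUSION

Under (C1)–(C3), a softmax layer above the threshold $d=2s\log K$ is already consistent. Below it, the layer soft-thresholds the true probabilities and ranks part of the signal beneath polynomially many noise labels. Truncation then has the best size exponent that the ranking permits, although the output still determines the true probabilities. The exponents are asymptotic, and we make no claim about their accuracy at moderate $K$. Learned embeddings, and efficient decoding for growing $s$, remain open.

# Appendix

## A SUMMARIZED MAIN CONTRIBUTIONS

- Theorem 3(b) gives the probabilities, ranks and loss of the cross-entropy minimizer below the Gaussian threshold.
- Theorems 4 and 6 give matching size exponents for order-based CP, with and without retraining of the features.
- Theorem 7 applies a standard compressed-sensing argument to show that these lower bounds do not extend to all post-hoc methods.

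## B THEORETICAL JUSTIFICATIONS

Write $L=2\log K$, so that $d=\kappa L$. Under (C2) we have $d\to\infty$, $d=K^{o(1)}$ and $s/d\le1/(cL)$. We use two published results.

**(F1)** (Davidson & Szarek, 2001, Theorem II.13.) The largest singular value of an $m\times d$ standard Gaussian matrix exceeds $\sqrt d+\sqrt m+t$ with probability at most $e^{-t^2/2}$. If $m\le d$, the smallest is below $\sqrt d-\sqrt m-t$ with probability at most $e^{-t^2/2}$.

**(F2)** (Boucheron et al., 2005, Theorem 5.1, with Sauer's lemma.) Let $P_K$ be the empirical measure of $K$ i.i.d. draws from $P$. For a class of sets of VC dimension $v$, put $\Delta_\delta=v\log(2K+1)+\log(4/\delta)$. Each of the following holds for all sets $H$ in the class with probability at least $1-\delta$:

$$P(H)-P_K(H)\le2\sqrt{P(H)\Delta_\delta/K},\qquad P_K(H)-P(H)\le2\sqrt{P_K(H)\Delta_\delta/K}.$$

### B.1 AUXILIARY LEMMAS

Set $\zeta_i=\kappa r_i/\eta$ and $F=(1+\beta^2)/2$. Dividing (1) by $2\eta^2$ gives $\kappa\tau/\eta=F$. Hence

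$$\zeta_i=\frac{Fr_i}{\tau}\le F,\qquad \|\zeta\|^2=\kappa\beta^2,\qquad \sum_ir_i\zeta_i=\eta\beta^2,\qquad a_i=2(F-\zeta_i),\qquad e_i=\psi(\zeta_i/\beta),\tag{5}$$

where $\psi(b)=(1-b_+^2)_+$ is nonincreasing and $2$-Lipschitz. In particular, $\zeta_i=F$ whenever $p_i>r_i$.

**Lemma 10.** *For $0<\kappa<s$, equation (1) has a unique solution $\tau>p_s$, and it is continuous in $\kappa$. Suppose that (C2) holds and $\kappa\le(1-c)s$, and let $J=\{i:r_i\le(1-c/4)\tau\}$. Then*

$$\eta\ge c,\qquad r(J)\ge c^2/4,\qquad c\le\beta^2\le1-c^3/16 .$$

*Proof.* Put $u_i=\min(p_i/\tau,1)$, $B_1=\sum u_i$ and $B_2=\sum u_i(2-u_i)$. Then $B_1\le B_2\le s$, and (1) reads $\kappa=B_1^2/B_2$. This ratio is continuous in $\tau$, equals $s$ at $\tau=p_s$, and tends to $0$ as $\tau\to\infty$.

For $\tau>p_s$ let $B_0=\sum_{u_i<1}u_i>0$. Except at finitely many points, $-\tau B_1'=B_0$ and $-\tau B_2'=\sum_{u_i<1}2u_i(1-u_i)<2B_0$. Thus

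$$-\tau\big(\log(B_1^2/B_2)\big)'>2B_0/B_1-2B_0/B_2\ge0.$$

The ratio is strictly decreasing, which proves the first claim.

Since $r_i\ge p_s\ge c/s$, we have $\eta\ge c$. Cauchy–Schwarz gives $\beta^2\ge\kappa/s\ge c$. Next, $B_1^2\le\kappa s\le(1-c)s^2$, so

$$cs/2\le\sum_i(1-u_i)\le|J|+cs/4.$$

Hence $|J|\ge cs/4$ and $r(J)\ge c^2/4$. Finally, $\beta^2/F=\sum_ir_iu_i/\eta\le1-(c/4)r(J)\le1-c^3/16$. This forces $\beta<1$, hence $F<1$, and the last bound follows. $\square$

For a unit vector $u$, let $N(u,t)=\#\{y\in[K]:\langle w_y,u\rangle\ge t\}$.

**Lemma 11.** *Assume (C1) and let $\Delta=(d+3)\log(2K+1)$. With probability at least $1-2/K$, for all unit vectors $u$ and all $t\in\mathbb R$,*

$$\tfrac12K\bar\Phi(t)-2\Delta\le N(u,t)\le2K\bar\Phi(t)+4\Delta .$$

*If $d=K^{o(1)}$, then on this event $\log_K\max\{1,N(u,b\sqrt L)\}=\psi(b)+o(1)$, uniformly in $u$ and $b\in\mathbb R$.*

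*Proof.* Apply (F2) to halfspaces, with $v=d+1$ and $\delta=1/K$, so that $\Delta_\delta\le\Delta$. The inequality $2\sqrt{z\Delta}\le z/2+2\Delta$ gives both bounds.

For the second claim, $\Delta=K^{o(1)}$, and $\bar\Phi(b\sqrt L)=K^{-b^2+o(1)}$ uniformly on $[0,1]$. This gives the upper estimate on $[0,1]$. It also gives the lower estimate where $\psi(b)$ exceeds any fixed positive constant, and elsewhere the trivial lower bound $0$ suffices. Monotonicity in $b$ handles $b\notin[0,1]$. $\square$

### B.2 PROOF OF THEOREM 3

Condition on $X=x$, relabel so that $y_i(x)=i$, and drop $x$ from the notation. By (C1), the estimates below are uniform in $x$. They hold on events of probability tending to one, which include the event of Lemma 11.

Let $W_S$ consist of the first $s$ rows of $W$, and let $G=W_SW_S^\top$. By (F1) with $t=d^{1/4}$, we have $\|G/d-\mathrm{Id}\|=o(1)$. For $z\in\mathbb R^s$ define $z^\sharp=W_S^\top G^{-1}z$. Then

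$$W_Sz^\sharp=z,\qquad \langle z^\sharp,z'^\sharp\rangle=\frac{\langle z,z'\rangle+o(1)\|z\|\|z'\|}{d}.\tag{6}$$

Let $Z(h)=\sum_ye^{\langle w_y,h\rangle}$, and let $Z_0(h)$ be the same sum over $y>s$. If $g$ is a function of $W_S$, then $\mathbb E[Z_0(g)\mid W_S]\le Ke^{\|g\|^2/2}$. By Markov's inequality, with probability at least $1-1/L$,

$$\log Z_0(g)\le\tfrac12(L+\|g\|^2)+\log L.\tag{7}$$

**Part (a).** Take $g=\mathbf 1^\sharp$, so that $\|g\|^2=(1+o(1))s/d$. Given $W_S$, the probability that $\langle w_y,g\rangle\ge1$ for some $y>s$ is at most

$$Ke^{-1/(2\|g\|^2)}=K^{1-(1+o(1))\kappa/s}\to0.$$

Outside this event, $\sigma\big(W((\log p)^\sharp+tg)\big)\to\pi$ as $t\to\infty$, so $\inf\ell$ is the entropy of $\pi$. Then (C3) gives $\mathrm{KL}(\pi\|\hat\pi)\le\varepsilon$, and Pinsker's inequality finishes the proof.

**Part (b).** We construct a candidate minimizer, show that every near-minimizer is close to it, and then read off the conclusions. Lemma 10 keeps $\eta$, $\beta$ and $1-\beta$ bounded away from zero.

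*Step 1: a candidate.* Let

$$h_0=L\zeta^\sharp,\qquad v=W_S^\top\zeta/\kappa=\eta^{-1}\sum_ir_iw_i .$$

By (5) and (6), $\|h_0\|^2=(\beta^2+o(1))L$. Also, $h_0-v=W_S^\top(dG^{-1}-\mathrm{Id})\zeta/\kappa$ has norm $o(\sqrt L)$.

The signal logits of $h_0$ are $L\zeta_i\le LF$. Together with (7) and $\log s=o(L)$, this gives $\log Z(h_0)\le LF+o(L)$. By (5), $\sum_ip_i\zeta_i=(1-\eta)F+\eta\beta^2$. Therefore

$$\ell(h_0)\le\ell_0+o(L),\qquad \ell_0:=\eta L(1-\beta^2)/2.\tag{8}$$

*Step 2: a lower bound on the loss.* For every $h$,

$$\ell(h)=D(h)+\eta\big[\log Z_0(h)-\langle v,h\rangle\big],\tag{9}$$

where

$$D(h)=\sum_i(p_i-r_i)\log\frac1{\sigma_i(Wh)}+\eta\log\frac{Z(h)}{Z_0(h)}$$

is a sum of nonnegative terms.

Write $h=b\sqrt L\,u$ with $b\ge0$ and $\|u\|=1$, and let $0\le\theta\le(1-c^3/32)^{1/2}$. By Lemma 11 and $s=K^{o(1)}$, at least $K^{1-\theta^2-o(1)}$ noise labels satisfy $\langle w_y,u\rangle\ge\theta\sqrt L$. Hence, uniformly in $h$ and $\theta$,

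$$\log Z_0(h)\ge L\big[(1-\theta^2)/2+\theta b-o(1)\big].$$

Put $\beta'=\|v\|/\sqrt L=\beta+o(1)$ and $\omega(h)=\beta'b-\langle v,h\rangle/L\ge0$. Choose $\theta=\beta'\pm t$, with the sign of $b-\beta'$. This is allowed for $0\le t\le t_0$, where $t_0>0$ depends only on $c$. Substituting in (9) gives, uniformly in $h$ and $t$,

$$\ell(h)\ge\ell_0+D(h)+\eta L\big[\,t|b-\beta'|-t^2/2+\omega(h)\big]-o(L).\tag{10}$$

With $t=t_0$, this shows that $\ell$ is coercive, so it has a minimizer $h^*$. With $t=0$, it shows that $\ell(h^*)\ge\ell_0-o(L)$.

Now let $\hat h=h(x)$. By (8) and (C3), $\ell(\hat h)=\ell_0+o(L)$, which is the third limit in (4). Apply (10) to $\hat h$. Taking $t=0$ gives $D(\hat h)=o(L)$ and $\omega(\hat h)=o(1)$. Taking arbitrarily small fixed $t>0$ gives $b-\beta'=o(1)$. Since $\|\hat h-v\|^2/L=(b-\beta')^2+2\omega(\hat h)$, we obtain

$$\|\hat h-h_0\|=o(\sqrt L).\tag{11}$$

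In particular $\langle v,\hat h\rangle=\beta^2L+o(L)$, so (9) gives $\log Z_0(\hat h)=LF+o(L)$. Since $0\le\log(Z/Z_0)\le D/\eta$,

$$\log Z(\hat h)=LF+o(L).\tag{12}$$

The same argument applies to $h_0$, so $\log Z(h_0)=LF+o(L)$ as well.

*Step 3: probabilities and ranks.* Let $\delta_i=|\langle w_i,\hat h\rangle/L-\zeta_i|$ for $i\le s$. By (11), $\|\delta\|\le\|W_S\|\,\|\hat h-h_0\|/L=o(\sqrt\kappa)$. Since $\|r\|\le1/\sqrt\kappa$, it follows that $\sum_ir_i\delta_i=o(1)$.

If $p_i>r_i$, then $\zeta_i=F$, and (12) gives $\delta_i\le L^{-1}\log(1/\hat\pi_i)+o(1)$. Hence

$$\sum_i(p_i-r_i)\delta_i\le D(\hat h)/L+o(1)=o(1).$$

Adding the two bounds gives $\sum_ip_i\delta_i=o(1)$. The index $I$ has law $p$ independently of the classifier, so $\delta_I\to0$ in probability.

By (12), $\log_K\hat\pi_I=-2(F-\zeta_I)+O(\delta_I)+o(1)$. The rank of label $I$ is $N(\hat h/\|\hat h\|,\langle w_I,\hat h\rangle/\|\hat h\|)$, and $\|\hat h\|=(\beta+o(1))\sqrt L$. Lemma 11 therefore gives $\log_KR=\psi(\zeta_I/\beta)+O(\delta_I)+o(1)$. By (5), these are the first two limits in (4). The same count shows that, uniformly for $0\le a\le3$,

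$$\#\{y:\hat\pi_y>K^{-a}\}\le K^{\psi((F-a/2)/\beta)+o(1)}.\tag{13}$$

*Step 4: soft-thresholding.* Let $\pi^*=\sigma(Wh^*)$ and $\pi^0=\sigma(Wh_0)$. Stationarity of $h^*$ gives the moment equations $W^\top\pi^*=W^\top\pi$. These imply $\mathrm{KL}(\pi^*\|\sigma(Wh))=\ell(h)-\ell(h^*)$ for every $h$. Thus

$$\mathrm{KL}(\pi^*\|\hat\pi)\le\varepsilon,\qquad \mathrm{KL}(\pi^*\|\pi^0)=o(L).$$

By the first bound and Pinsker's inequality, it suffices to prove (3) for $\pi^*$. By the second bound and the Gibbs variational inequality, every $\phi\in\mathbb R^K$ satisfies

$$\sum_y\pi^*_y\phi_y\le o(L)+\log\sum_y\pi_y^0e^{\phi_y}.\tag{14}$$

Fix $A$, and put $g=\mathbf 1_A^\sharp$ and $\gamma=\langle h_0,g\rangle$. By (6) and (C2), $\|g\|^2\le2/(cL)$ and $\gamma=r(A)/\eta+o(1)$. For a fixed real $t$, take $\phi_y=tL(\langle w_y,g\rangle-\gamma)$ for $y>s$, and $\phi_y=0$ otherwise. Applying (7) to $h_0+tLg$ gives

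$$\sum_y\pi^0_ye^{\phi_y}\le1+e^{-tL\gamma}\,\frac{Z_0(h_0+tLg)}{Z(h_0)}\le e^{t^2L/c+o(L)}.$$

Let $M=\sum_{y>s}\pi_y^*(\langle w_y,g\rangle-\gamma)$. Then (14) gives $tM\le t^2/c+o(1)$. Using both signs of $t$, with $|t|$ arbitrarily small, shows that $M\to0$ in probability.

Write $\eta^*=\sum_{y>s}\pi_y^*$. The inner product of the moment equations with $g$ is $\pi^*(A)+M+\eta^*\gamma=p(A)$. Therefore

$$\pi^*(A)=p(A)-\frac{\eta^*}{\eta}\,r(A)+o_{\mathbb P}(1).\tag{15}$$

It remains to identify $\eta^*$. For the set $J$ of Lemma 10, the bound $F\ge1/2$ gives

$$\pi^0(J)\le s\,e^{-cLF/4+o(L)}\le e^{-cL/8+o(L)}.$$

Taking $\phi=(cL/10)\mathbf 1_J$ in (14) gives $\pi^*(J)=o(1)$. Since $p(J)=r(J)\ge c^2/4$, equation (15) with $A=J$ forces $\eta^*/\eta\to1$. As $p_i-r_i=(p_i-\tau)_+$, equation (15) now proves (3). $\square$

### B.3 PROOF OF THEOREM 4

By the definition of $j_\pm$,

$$\mathbb P(I\ge j_-)>\alpha+\xi,\qquad \mathbb P(I\le j_+)\ge1-\alpha+\xi .$$

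**Part (a).** Validity gives $\mathbb P(Y\in\mathcal C(X),\,I\ge j_-)>\xi$. An order-based set containing $Y$ has at least $R(X,Y)$ elements. By (4), $R(X,Y)\ge K^{e_I-\xi}$ outside an event of probability $o(1)$. Finally, $e_I\ge e_{j_-}$ when $I\ge j_-$.

The other two parts use the following facts.

- For any fixed tolerance, the fraction of calibration points that violate (4) has expectation $o(1)$. It therefore tends to zero in probability.
- Almost surely, no $d+1$ rows of $W$ lie on an affine hyperplane. So at most $d=K^{o(1)}$ labels tie whenever $h(x)\ne0$. By (11), $h(X)\neq0$ with probability tending to one.

**Part (b).** Apart from a vanishing fraction, calibration points with $I\le j_+$ satisfy $\hat\pi_Y\ge K^{-a_{j_+}-c\xi/4}>\lambda$. By the law of large numbers, with probability tending to one, at least $(1-\alpha+\xi/2)n$ scores are below $1$. Then $\hat q<1$, so the output contains only kept labels. By (13), their number is at most

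$$d+K^{\psi((\zeta_{j_+}-c\xi/4)/\beta)+o(1)}\le K^{e_{j_+}+c\xi/(2\beta)+o(1)}.$$

Since $\beta\ge\sqrt c$, this is eventually at most $K^{e_{j_+}+\xi}$.

**Part (c).** Apart from a vanishing fraction, calibration points with $I\ge j_-$ satisfy $\hat\pi_Y\le\lambda$ and $R(X,Y)\ge K^{\xi/2}>d$. Their labels are not top labels, so they are deleted. With probability tending to one, at least $(\alpha+\xi/2)n$ scores equal $1$. Then $\hat q=1$, and the output is $[K]$. $\square$

### B.4 PROOF OF THEOREM 6

Let $W_S$ consist of the rows of $W$ indexed by the support of $\pi(X)$. Suppose that an order-based set contains $j\ge1$ support labels. If $h(X)=0$, the set is $[K]$, and the claimed lower bounds are trivial. Otherwise let $u=h(X)/\|h(X)\|$. One of those $j$ labels has $\langle w_y,u\rangle\le\|W_S\|/\sqrt j$, so

$$|\mathcal C(X)|\ge\max\big\{1,\ N(u,\|W_S\|/\sqrt j)\big\}.\tag{16}$$

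Given $X$, the label $Y$ is independent of $\mathcal C(X)$. A set with fewer than $j_-$ support labels therefore covers $Y$ with conditional probability below $1-\alpha-\xi$. By validity, the set contains $j_-$ support labels with probability at least $\xi$.

Combining (16), (F1) and Lemma 11 proves the finite-sample bound. Under (C2), $\|W_S\|=(1+o(1))\sqrt d$ with probability tending to one. Lemma 11 then turns (16) into

$$|\mathcal C(X)|\ge K^{(1-\kappa/j)_+-o(1)},\tag{17}$$

which proves the asymptotic bound.

For the converse, let $h(x)$ be the shortest vector with $\langle w_{y_i(x)},h(x)\rangle=1$ for all $i\le j_+$. By (F1), $\|h(X)\|^2=(1+o(1))j_+/d$ with probability tending to one. By Lemma 11, each of these $j_+$ labels then has rank $K^{(1-\kappa/j_+)_++o(1)}$.

Run split CP with the score $R(x,y)$. This predictor is valid and order-based, and its sets have at most $\hat q$ elements. The calibration argument of Theorem 4(b) gives $\hat q\le K^{(1-\kappa/j_+)_++\xi}$ with probability tending to one. $\square$

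### B.5 PROOF OF THEOREM 7

**Part (a).** A separating threshold would define an order-based set of size $s$ that contains the support. By (17) with $j=s$, any order-based set containing the support has at least $K^{c-o(1)}>s$ elements.

**Part (b).** Apply (F1), with $t^2=(2s+1)L\le3d/c$, to each of the at most $K^{2s}$ submatrices of $W$ with $2s$ rows. For large $K$, with probability at least $1-1/K$, all of them have norm at most $C_1\sqrt d$, where $C_1=2+\sqrt{3/c}$.

Define $\rho>0$ by $\rho^2=\exp(-1-3/c)$. For a fixed unit vector $z$, the Chernoff bound for $\chi_d^2$ gives

$$\mathbb P\big(\|W^\top z\|\le\rho\sqrt d\big)\le\exp\big(\tfrac d2(1+\log\rho^2)\big)\le K^{-3s}.$$

On each support of size $2s$, take a $\rho/(2C_1)$-net of the unit sphere with at most $(1+4C_1/\rho)^{2s}$ points. A union bound over all net points has failure probability at most $\big((1+4C_1/\rho)^2/K\big)^s\to0$. With the norm bound above, it gives

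$$\|W^\top z\|\ge\tfrac12\rho\sqrt d\,\|z\|\quad\text{for every }z\text{ with at most }2s\text{ nonzero entries}.\tag{18}$$

The Hessian of $\ell_x$ is the covariance of $w_y$ under a softmax distribution, so its norm is at most $\max_y\|w_y\|^2\le C_1^2d$. One gradient step therefore lowers $\ell_x$ by at least $\|\nabla\ell_x\|^2/(2C_1^2d)$. By (C3),

$$\|W^\top(\hat\pi(x)-\pi(x))\|=\|\nabla\ell_x(h(x))\|\le C_1\sqrt{2d\varepsilon}.$$

The vector $\pi(x)$ is feasible for the decoder, so $\|W^\top(\tilde\pi(x)-\pi(x))\|\le2C_1\sqrt{2d\varepsilon}$. By (18), $\|\tilde\pi(x)-\pi(x)\|\le4\sqrt2\,C_1\sqrt\varepsilon/\rho$ for all $x$.

**Part (c).** Work on the event of part (b). For large $K$, the $s$-sparse vector $\tilde\pi(x)$ has the same support and ordering as $\pi(x)$, for every $x$. The two scores of each support label then differ by $o(1)$ uniformly, and all other labels have score $1$ under both vectors.

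The oracle calibration scores are i.i.d. uniform on $(0,1)$, so $\hat q\to1-\alpha$ in probability. At the test point, each of the $s$ oracle scores on the support has a fixed continuous distribution. The probability that one of them lies within $o(1)$ of $1-\alpha$ tends to zero. Hence the two sets agree with probability tending to one. $\square$
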